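# Optimal Reward-based Bounds on the Risk of the Return in Risk-Averse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Reward-based risk measures can be optimized without state augmentation, and they bound the corresponding measures of the return. The known bounds, however, ignore that rewards average out over time. We determine the best bound of this kind, up to an absolute constant, for every reward distribution, every relaxation time and every law-invariant coherent risk measure. For the CVaR it is the sum of a Huber deviation of the reward and a log-uniform mixture of reward-based CVaR premiums. Neither reversibility nor a stationary start is needed. One explicit Markov chain attains the bound at all risk levels, so its centered return dominates every other one in convex order, up to a constant factor. The classical extremal chain of Markov concentration theory lacks this property. The same expression controls the maximal drawdown, gives a Rosenthal inequality for Markov chains, and leads to a coherent objective that reduces to risk-neutral problems.

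**Key-words:** reinforcement learning; coherent risk measure; reward-based measure; CVaR; convex order; spectral gap

## 1. Introduction

A risk-averse agent is usually judged by the distribution of its return. Optimizing a risk measure of the return is costly, because the agent must in general remember the reward it has collected. Bisi et al. (2020) proposed to measure the risk of the per-step reward instead, under the discounted occupancy measure. Bonetti (2022) extended this approach to two coherent measures, the Mean-RMAD and the RCVaR, and proved that each bounds its return-based counterpart.

These bounds are tight when the first reward is repeated forever, and otherwise they can be very loose. Suppose that the rewards are independent, equal to 0 with probability $\alpha$ and to 1 otherwise. The RCVaR at level $\alpha$ is 0, while the CVaR of the normalized return tends to $1-\alpha$ as the discount factor tends to 1. The RCVaR therefore ranks this stream below any positive constant reward.

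In this work we ask how much the reward distribution reveals about the risk of the return, once we know how quickly the system forgets its past. We give an explicit formula that is correct up to an absolute constant. It holds for each individual reward distribution, including skewed and heavy-tailed ones, and for all coherent law-invariant risk measures at once. Estimates of this precision are known for sums of independent variables. To our knowledge, none was available for Markov chains with a spectral gap.

Section 2 fixes the notation. Section 3 states the optimal bound and describes the worst case. Section 4 derives consequences for drawdowns, moments and ergodic averages, and Section 5 turns the bound into an objective. Section 6 discusses earlier work. All proofs are in Appendix A.

## 2. Preliminaries

**Markov Decision Processes.** We consider an MDP with measurable state and action spaces, a stationary policy $\pi$ and a discount factor $\gamma\in[1/2,1)$. The pairs $X_t=(s_t,a_t)$ form a Markov chain with initial law $\mu$ and kernel $P$. Conversely, every Markov chain is an MDP with one action. The occupancy measure is
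$$d=(1-\gamma)\sum_{t\ge0}\gamma^t\mu P^t,\qquad\text{so that}\qquad d=(1-\gamma)\mu+\gamma\, dP. \tag{1}$$
We write $d(f)$, $\mathrm{sd}(f)$ and $\|f\|$ for the mean, standard deviation and $L^2$ norm under $d$. The action value function of a reward $f$ is $Q_f=\sum_t\gamma^tP^tf$.

The reward $R$ is only assumed to be $d$-integrable. Its distribution under $d$ is the *reward law*, with mean $\bar J$. The *normalized return* $\bar G=(1-\gamma)\sum_t\gamma^tR(X_t)$ has the same mean.

**Risk-Measures.** For $\alpha\in(0,1]$, let $\mathrm{CVaR}^\alpha(W)=\sup_\rho\{\rho-\frac1\alpha\mathbb E(\rho-W)_+\}$ (Rockafellar and Uryasev, 2000). We call
$$D^\alpha(W)=\mathbb EW-\mathrm{CVaR}^\alpha(W)$$
the *premium*. For $\alpha<1$ it satisfies
$$\alpha D^\alpha(W)=(1-\alpha)D^{1-\alpha}(-W). \tag{2}$$

A risk measure is *coherent* if it is concave, monotone, translation equivariant and positively homogeneous. On the bounded variables of an atomless space, every law-invariant coherent measure has the form
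$$\eta(W)=\inf_{m\in\mathcal K}\int_{(0,1]}\mathrm{CVaR}^\alpha(W)\,m(\mathrm d\alpha) \tag{3}$$
for a set $\mathcal K$ of probability measures (Kusuoka, 2001; Jouini et al., 2006).

**Reward-based Bounds.** Functionals of $R$ are always computed under $d$. Proposition 3.1 of Bonetti (2022) states that
$$D^\alpha(\bar G)\le D^\alpha(R),\qquad \mathbb E|\bar G-\bar J|\le d(|R-\bar J|). \tag{4}$$
The last quantity is the RMAD. Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3. Optimal Reward-based Bounds

### 3.1. Relaxation Time and Sharp Premium

We measure memory by how much an action value function can vary in comparison with its reward.

**Definition 3.1 (Relaxation Time).** *A policy is* $\tau$-relaxing *if $\mathrm{sd}(Q_f)\le2\tau\,\mathrm{sd}(f)$ for every $f\in L^2(d)$.*

**Proposition 3.1 (Sufficient Conditions).**

1. *Every policy is $1/(1-\gamma)$-relaxing.*
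2. *If $P^k(x,\cdot)$ and $P^k(x',\cdot)$ are within total variation distance $1-\theta$ for all $x,x'$, then the policy is $k/\theta$-relaxing for every initial law.*
3. *If $\mu$ is stationary and $\|(I-P)f\|\ge\|f\|/\tau$ for all centered $f$, then the policy is $\tau$-relaxing. This includes reversible chains with spectral gap at least $1/\tau$.*

From now on $2\le\tau\le1/(1-\gamma)$, and
$$\kappa=(1-\gamma)\tau\in(0,1].$$
Thus $1/\kappa$ is the number of relaxation times in the effective horizon.

Let $\mathrm{hub}(x)=x^2/2$ for $|x|\le1$ and $\mathrm{hub}(x)=|x|-1/2$ otherwise. The *Huber deviation* is the value of the location-scale criterion of Huber (1981):
$$H^\varepsilon(R)=\inf_{z\in\mathbb R,\ b>0}\Big\{\frac{\varepsilon b}2+b\,\mathbb E\,\mathrm{hub}\Big(\frac{R-z}b\Big)\Big\}.$$
It is at most the RMAD, and at most $\sqrt\varepsilon\,\mathrm{sd}(R)$.

**Definition 3.2 (Sharp Premium).** *For $\alpha\le1/2$, let $\ell=\min\{\log(1/\alpha),1/\kappa\}$ and*
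$$\Delta^{\alpha,\kappa}(R)=H^{\kappa\ell}(R)+\kappa\int_0^\ell D^{\alpha\kappa e^k}(R)\,\mathrm dk. \tag{5}$$
*For $1/2<\alpha<1$, let $\Delta^{\alpha,\kappa}(R)=\frac{1-\alpha}\alpha\Delta^{1-\alpha,\kappa}(-R)$. Finally, let $\Delta^{1,\kappa}=0$.*

The first term of (5) accounts for many small fluctuations. The second accounts for one streak of increasingly bad rewards. The following chain produces both.

**Definition 3.3 (Streak Chain).** *Let $\nu$ be an integrable law with quantile function $r$, and let $\theta=1/\tau$. The state $(S,U)$ starts uniformly on $\{\pm1\}\times(0,1]$. With probability $1-\theta$ it moves to $(S,(1-\theta)U)$. Otherwise a* reset *occurs, which draws a fresh fair sign $S$ and an independent uniform $U\in(1-\theta,1]$. The rewards are $R(+1,u)=r(u/2)$ and $R(-1,u)=r(1-u/2)$. We write $\bar G^\star$ for the normalized return.*

Between resets, the reward moves from the median into one of the two tails.

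### 3.2. Main Results

**Theorem 3.1 (Optimal CVaR Bound).** *Let $\nu$ be any integrable law.*

1. *Every $\tau$-relaxing policy with reward law $\nu$, in every MDP, satisfies*
$$D^\alpha(\bar G)\le40\,\Delta^{\alpha,\kappa}(R)\qquad\forall\alpha\in(0,1].$$
2. *The streak chain is $\tau$-relaxing, has reward law $\nu$, and satisfies*
$$D^\alpha(\bar G^\star)\ge c\,\Delta^{\alpha,\kappa}(R)\qquad\forall\alpha\in(0,1].$$
3. *If $\tau\ge18$ and $\kappa\le1/8$, part 2 also holds for a stationary reversible chain with spectral gap at least $1/\tau$.*

The streak chain satisfies Proposition 3.1(2) with $k=1$. Hence the bound cannot be improved by assuming uniform mixing or, in the range of part 3, by assuming reversibility. At $\kappa=1$ the theorem recovers (4) up to a constant. Table 1 shows the gain for smaller $\kappa$.

| Reward law | Bound (4) | Worst possible $D^\alpha(\bar G)$ |
|---|---|---|
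| Fair sign | $1$ | $\sqrt{\kappa L}$ |
| Standard Gaussian | $\sqrt L$ | $\sqrt{\kappa L}+\kappa L\sqrt{\log(1/(\alpha\kappa))}$ |
| Pareto losses of index $p>2$ | $\alpha^{-1/p}$ | $\sqrt{\kappa L}+\kappa^{1-1/p}\alpha^{-1/p}$ |

Table 1: Orders of magnitude for $\alpha\le1/2$, $L=\log(1/\alpha)$ and $\kappa L\le1$. In the last row the constants depend on $p$.

Because one chain works at all levels, the result extends beyond the CVaR.

**Theorem 3.2 (Universal Worst Case).** *For every $\tau$-relaxing policy with reward law $\nu$ and every convex $\Phi:\mathbb R\to\mathbb R$,*
$$\mathbb E\,\Phi(\bar G-\bar J)\le\mathbb E\,\Phi\big(C(\bar G^\star-\bar J)\big).$$
*If $\nu$ has bounded support and $\eta$ is given by (3), then*
$$c\,\Delta^{\eta,\kappa}(R)\le\sup\big\{\bar J-\eta(\bar G)\big\}\le40\,\Delta^{\eta,\kappa}(R),\qquad\Delta^{\eta,\kappa}(R)=\sup_{m\in\mathcal K}\int\Delta^{\alpha,\kappa}(R)\,m(\mathrm d\alpha).$$
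*The middle supremum runs over all MDPs and all $\tau$-relaxing policies with reward law $\nu$.*

### 3.3. The Importance of Streaks: an Example

The natural candidate for the worst case is the *sticky chain*. It keeps its reward with probability $1-1/\tau$ and otherwise redraws it from $\nu$. León and Perron (2004) use this chain to dominate the exponential moments of all reversible chains with the same gap. For risk measures, it is not the worst case even up to a constant.

**Proposition 3.2 (The Sticky Chain Is Not Extremal).** *For every $\gamma$ and $\tau$ there are a level $\alpha$ and a bounded reward law such that $\Delta^{\alpha,\kappa}(R)\ge\kappa\log(1/\kappa)$, while the stationary sticky chain has $D^\alpha(\bar G)\le11\kappa$.*

The sticky chain pays once, in probability, to reach a rare loss and again to remain there. The streak chain collects all the intermediate losses on its way to the rare one.

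## 4. Short-Term Risk, Moments and Averages

One motivation for reward-based measures is that they should also detect shocks along the trajectory. The worst such shock is the *drawdown*
$$\mathrm{DD}=\sup_{j\le k}\ (1-\gamma)\sum_{j\le t<k}\gamma^t\big(\bar J-R(X_t)\big).$$

**Theorem 4.1 (Drawdown Bound).** *For $\alpha\le1/2$, every $\tau$-relaxing policy satisfies $-\mathrm{CVaR}^\alpha(-\mathrm{DD})\le C\,\Delta^{\alpha,\kappa}(R)$.*

This bound is also optimal, since $\mathrm{DD}\ge\bar J-\bar G$.

**Corollary 4.1 (MAD and Moments).** *Among $\tau$-relaxing policies with a given reward law, the supremum of $\mathbb E|\bar G-\bar J|$ lies between $cH^\kappa(R)$ and $CH^\kappa(R)$. For $p\ge2$, each such policy satisfies*
$$\|(\bar J-\bar G)_+\|_p\le C\Big(\sqrt{p\kappa}\ \mathrm{sd}(R)+p\,\kappa^{1-1/p}\|(\bar J-R)_+\|_p\Big). \tag{6}$$

The discount is not essential, so the results also apply to Markov chain Monte Carlo.

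**Corollary 4.2 (Ergodic Averages).** *Let $T\ge\tau$ be an integer and $\gamma=1-1/T$, so that $\kappa=\tau/T$. For stationary chains, Theorems 3.1 and 3.2 and Corollary 4.1 hold with $\frac1T\sum_{t<T}R(X_t)$ in place of the normalized return and 360 in place of 40.*

## 5. Optimization of the Bound

Fix $\alpha\le1/2$ and $\kappa$. The functional $\Gamma_0(W)=\mathbb EW-40\Delta^{\alpha,\kappa}(W)$ need not be monotone, so we take its monotone hull on bounded variables:
$$\Gamma(W)=\sup\{\Gamma_0(W'):W'\le W\}.$$

**Theorem 5.1 (Coherent Decomposable Objective).** *The functional $\Gamma$ is a law-invariant coherent risk measure. Every $\tau$-relaxing policy with bounded rewards satisfies*
$$\mathrm{CVaR}^\alpha(\bar G)\ge\Gamma(R)\ge\bar J-40\Delta^{\alpha,\kappa}(R).$$
*Moreover, $\Gamma(R)=\sup_{u\in\mathcal U}d(u(R))$ for a family $\mathcal U$ of functions that depends only on $\alpha$ and $\kappa$.*

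For fixed $u$, maximizing $d(u(R))$ is a risk-neutral problem on the original state space. The block coordinate ascent of Zhang et al. (2020) and Bonetti (2022) therefore applies, alternating between $u$ and $\pi$. By Theorem 3.1(2), no valid bound based on the reward law and $\kappa$ has a premium smaller than that of $\Gamma$ by more than an absolute factor.

## 6. Related work

The closest results in reinforcement learning are the variance inequality of Bisi et al. (2020) and the inequalities (4). They use no information on the dynamics.

For bounded functions of a Markov chain, Hoeffding and Bernstein inequalities under a spectral gap were proved by Lezaud (1998), León and Perron (2004), Paulin (2015) and Fan et al. (2021). Kachaiev (2026) gives a short operator proof of the Hoeffding bounds. The condition in Proposition 3.1(3) is the singular value gap of Chatterjee (2023), under which Huang and Li (2024) prove Bernstein-type inequalities. Our Lemma A.1 follows the perturbation approach of this literature and adapts it to discounted sums with an arbitrary start.

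For unbounded functions, Adamczak (2008) uses regeneration, and Rio (2017) presents quantile-based bounds under strong mixing. Under an absolute spectral gap, Naor et al. (2020) bound the $p$-th norm of a centered average by a multiple of $\sqrt{p\kappa}\,\|R\|_p$, in our notation. In the scalar case, (6) implies their bound and replaces $\|R\|_p$ by the standard deviation in the leading term.

Two-sided estimates for individual distributions are known for independent sums (Latała, 1997; Hitczenko and Montgomery-Smith, 2001). Theorem 3.1 is a worst-case counterpart for Markov chains. Its lower bound borrows the grouping of random signs from Montgomery-Smith (1990). The streak chain is a two-sided form of the winning streak chain (Levin and Peres, 2017).

## 7. Conclusions

We identified the largest return risk that is compatible with a given reward law and relaxation time, for every law-invariant coherent risk measure. The answer is built from close relatives of the RMAD and the RCVaR, evaluated at scales set by $\kappa$.

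The constants are not optimized, so the upper bound improves numerically on (4) only for small $\kappa$. Using it requires a bound on $\tau$, and we do not claim global convergence for the ascent of Section 5. Finding the best constants remains open.

## A. Proofs

Let $h=1-\gamma$, $T=1/h$, $w_t=h\gamma^t$ and $Y_f=\sum_tw_tf(X_t)$, so that $\mathbb EY_f=d(f)$. We work with the centered loss $Z=\bar J-R$, for which $Y_Z=\bar J-\bar G$.

Let $\mathrm{ES}_\alpha(W)=-\mathrm{CVaR}^\alpha(-W)$. We use three standard facts:

- $\mathrm{ES}_\alpha(W)$ is the maximum of $\mathbb E[\zeta W]$ over *admissible* $\zeta$, meaning $0\le\zeta\le1/\alpha$ and $\mathbb E\zeta=1$.
- It is the average over $(0,\alpha)$ of the nonincreasing quantile function of $W$. Hence it is additive on nondecreasing functions of one variable.
- For $W\ge0$ it equals $\int_0^\infty\min\{1,\mathbb P(W>y)/\alpha\}\,\mathrm dy$.

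Unless stated otherwise, $\alpha\le1/2$. We set $L=\log(1/\alpha)$, $\varepsilon=\kappa\ell=\min\{\kappa L,1\}$ and
$$\mathcal T(W)=\kappa\int_0^\ell\mathrm{ES}_{\alpha\kappa e^k}(W)\,\mathrm dk.$$

Given $z\in\mathbb R$ and $b\ge0$, let $Z_0$ be $Z-z$ clipped to $[-b,b]$, and let $\bar Z_0=Z_0-d(Z_0)$. Let $Z_1=(Z-z-b)_+$ and $Z_2=(z-b-Z)_+$. Since $d(Z)=0$,
$$Z=\bar Z_0+(Z_1-d(Z_1))-(Z_2-d(Z_2)). \tag{7}$$
With the convention $0/0=0$, define
$$H(z,b)=\frac{\varepsilon b}2+\frac{d(Z_0^2)}{2b}+d(Z_1)+d(Z_2).$$
Then $\Delta^{\alpha,\kappa}(R)=\inf_{z,b}H(z,b)+\mathcal T(Z)$. We will also use
$$\mathcal T(Z_1)\le\mathcal T(Z)+d(Z_1),\qquad\mathcal T(Z)\le\mathcal T(Z_1)+4H(z,b). \tag{8}$$
The first inequality follows from $\mathrm{ES}_u(Z)=\mathrm{ES}_u(Z_1)+\mathrm{ES}_u(Z-Z_1)\ge\mathrm{ES}_u(Z_1)-d(Z_1)$. The second follows from $Z\le z+b+Z_1$ and $z=-d(Z-z)\le b+d(Z_2)$.

### A.1. Proof of Proposition 3.1 (Sufficient Conditions)

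1. By (1), $\|\gamma Pf\|^2\le\gamma^2dP(f^2)\le\gamma\|f\|^2$. Hence $Q_f=(I-\gamma P)^{-1}f$ has norm at most $\|f\|/(1-\sqrt\gamma)\le2\|f\|/h$. Apply this to $f-d(f)$.

2. The restart kernel $\tilde P(x,\cdot)=\gamma P(x,\cdot)+h\mu$ preserves $d$, and $\tilde P^jf-\gamma^jP^jf$ is constant. The operator $K=\tilde P^k$ contracts oscillations by the factor $1-\theta$. Its adjoint $K^*$ in $L^2(d)$ is a Markov operator and does not increase them. Thus $\|(K^*K)^jf\|=O((1-\theta)^j)$ for bounded centered $f$. By the spectral theorem and density, $\|Kf\|\le\sqrt{1-\theta}\,\|f\|$ for all centered $f$. Summing over $j$,
$$\mathrm{sd}(Q_f)\le\sum_j\mathrm{sd}(\tilde P^jf)\le\frac{k\,\mathrm{sd}(f)}{1-\sqrt{1-\theta}}\le\frac{2k}\theta\mathrm{sd}(f).$$

3. Here $d=\mu$, and $P$ is a contraction that preserves centered functions. Since $\langle(I-P)f,f\rangle\ge0$, every centered $f$ satisfies $\|(I-\gamma P)f\|=\|\gamma(I-P)f+hf\|\ge\gamma\|(I-P)f\|\ge\|f\|/(2\tau)$. ■

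### A.2. A Bernstein Inequality for the Return

**Lemma A.1.** *Let the policy be $\tau$-relaxing, and let $d(f)=0$, $|f|\le b$ and $\sigma=\|f\|$. With $\beta=10$,*
$$\log\mathbb E\,e^{\lambda Y_f}\le\tfrac12\beta\kappa\lambda^2\sigma^2\qquad\text{for }|\lambda|\le\frac1{\beta\kappa b}. \tag{9}$$

*Proof.* By symmetry assume $\lambda>0$. Put $s=h\lambda\le1/(10\tau b)$ and $\Lambda_0=5\tau s^2\sigma^2\le s\sigma/2$. For $\Lambda\in(\Lambda_0,sb]$, let $v=1-e^{\Lambda-sf}$. Since $|\Lambda-sf|\le1/(5\tau)\le1/10$, we have $|v|\le1/(4\tau)$ and $\mathrm{sd}(v)^2\le e^{1/5}s^2\sigma^2$. Also $d(v)\le-\Lambda$. Therefore
$$d(v)+4\tau\,\mathrm{sd}(v)^2\le-(\Lambda-\Lambda_0).$$

Consider the positive operator $W_\Lambda=\gamma e^{sf-\Lambda}P$ on $L^2(d)$. Suppose that its spectral radius is below 1. For $g\ge0$ in $L^2(d)$, the function $\psi=(I-W_\Lambda)^{-1}(e^{sf-\Lambda}g)$ is nonnegative and solves
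$$(I-\gamma P)\psi=v\psi+g. \tag{10}$$
Definition 3.1 gives
$$\mathrm{sd}(\psi)\le2\tau\,\mathrm{sd}(v\psi+g)\le2\tau\Big(d(\psi)\,\mathrm{sd}(v)+\frac{\mathrm{sd}(\psi)}{4\tau}+\mathrm{sd}(g)\Big),$$
and hence
$$\mathrm{sd}(\psi)\le4\tau\big(d(\psi)\,\mathrm{sd}(v)+\mathrm{sd}(g)\big). \tag{11}$$
We integrate (10) against $d$, using (1), (11) and $d(v\psi)\le d(v)d(\psi)+\mathrm{sd}(v)\,\mathrm{sd}(\psi)$:
$$0\le h\mu(\psi)\le-(\Lambda-\Lambda_0)\,d(\psi)+\mathrm{sd}(g)+d(g). \tag{12}$$
By (11) and (12), and by splitting a general $g$ into positive and negative parts, $\|(I-W_\Lambda)^{-1}\|$ stays bounded as long as $\Lambda$ stays away from $\Lambda_0$.

The spectral radius of $W_\Lambda$ is $e^{\Lambda^*-\Lambda}$ for some $\Lambda^*\in[-\infty,sb)$, because $\|W_{sb}\|\le\sqrt\gamma$. The spectral radius of a positive operator on a Banach lattice belongs to its spectrum (Schaefer, 1974, Chapter V). If $\Lambda^*>\Lambda_0$, the inverse would thus be unbounded as $\Lambda\downarrow\Lambda^*$, a contradiction. So (10)–(12) hold for every $\Lambda\in(\Lambda_0,sb]$.

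Now take $g=h$. Let $N$ be independent of the chain, with $\mathbb P(N=t)=w_t$. The Neumann series gives
$$\psi(x)=\mathbb E_x\exp\sum_{t\le N}(sf(X_t)-\Lambda), \tag{13}$$
and (12) gives $\mu(\psi)\le1$. Jensen's inequality over $N$ yields $\mathbb E\exp(\lambda Y_f-\Lambda/h)\le1$. Let $\Lambda\downarrow\Lambda_0$, and note that $\Lambda_0/h=5\kappa\lambda^2\sigma^2$. ■

### A.3. Proof of Theorem 3.1, Part 1 (Upper Bound)

By (2) it suffices to treat $\alpha\le1/2$. Fix an admissible $\zeta$. Jensen's inequality gives $\mathbb E[\zeta W]\le\log\mathbb E[\zeta e^W]\le L+\log\mathbb Ee^W$.

*The clipped part.* Apply (9) to $\pm\bar Z_0$, which is bounded by $2b$, with $\lambda=1/(2\beta\kappa b)$. If $\kappa L>1$ or $b=0$, use $|Y_{\bar Z_0}|\le2b$ instead. In both cases
$$\mathrm{ES}_\alpha(\pm Y_{\bar Z_0})\le2\beta\varepsilon b+\frac{d(Z_0^2)}{4b}. \tag{14}$$

*Indicators.* Let $E$ be a set with $d(E)=p$, and put $x=p/(\alpha\kappa)$ and $W=Y_{1_E}/(\beta\kappa)\ge0$. Applying (9) to $1_E-p$ gives $\mathbb Ee^W\le e^y$ with $y=2p/(\beta\kappa)$. Since $e^W-1\ge0$,
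$$\mathbb E[\zeta e^W]\le1+\frac{e^y-1}\alpha\le e^y\Big(1+\frac y\alpha\Big).$$
Consequently $\mathbb E[\zeta Y_{1_E}]\le\min\{1,\ 2p+\beta\kappa\log(1+x)\}$.

Define $\chi(p)=\kappa\int_0^\ell\min\{1,xe^{-k}\}\,\mathrm dk$. The integrand is at least $xe^{-k}/(1+xe^{-k})$, so
$$\kappa\log(1+x)\le\chi(p)+\kappa xe^{-\ell}.$$
There are three cases.

- If $\ell=L$, the last term equals $p$.
- If $\ell=1/\kappa$ and $x\le e^\ell$, the last term is at most $\chi(p)$, because $\ell\ge1$.
- If $\ell=1/\kappa$ and $x>e^\ell$, then $\chi(p)=1$.

In each case $\mathbb E[\zeta Y_{1_E}]\le(2+\beta)p+2\beta\chi(p)$.

*The tail.* We integrate this bound over the level sets of $Z_1$. Since $\int_0^\infty\chi(d(\{Z_1>y\}))\,\mathrm dy=\mathcal T(Z_1)$, inequality (8) gives
$$\mathbb E[\zeta Y_{Z_1}]\le(2+3\beta)\,d(Z_1)+2\beta\,\mathcal T(Z). \tag{15}$$
By (7), $Y_Z\le Y_{\bar Z_0}+Y_{Z_1}+d(Z_2)$. Combining (14) and (15),
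$$\mathbb E[\zeta Y_Z]\le4\beta\big(H(z,b)+\mathcal T(Z)\big).$$
Maximize over $\zeta$ and minimize over $z$ and $b$. ■

### A.4. Proof of Theorem 3.1, Parts 2 and 3 (Lower Bounds)

Let $n=\lceil T\rceil$, and call $\{0,\dots,n-1\}$ the *window*. In the window $w_t\ge1/(4T)$, because $\gamma^T\ge1/4$. Also $\lfloor n/2\rfloor\ge T/3$.

Consider a stationary $\tau$-relaxing chain $X_t=(S_t,U_t)$, uniform on $\{\pm1\}\times(0,1]$, with the rewards of Definition 3.3. Its reward law is $\nu$. Suppose that resets divide time into intervals, called *streaks*, and that the following properties hold for some $A\ge1$.

- **(P1)** The sign is constant on each streak. Given the resets and the process $U$, the signs of the streaks are independent and fair.
- **(P2)** For $v\in(0,1]$, let $N_v$ count the streaks in which $U\le v$ at some time of the window. Then $\mathbb EN_v\le Av/\kappa$. For every $t\ge0$, the same bound holds conditionally on $X_t$ if the streak containing $t$ is not counted.
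- **(P3)** If $U_0=u\le ve^{1/(A\kappa)}$, then for either initial sign the initial streak reaches $(0,v]$ within $\lfloor n/2\rfloor$ steps with probability at least $\min\{1,v/u\}/A$.

We show that $\Delta^{\alpha,\kappa}(R)\le C_A\,\mathrm{ES}_\alpha(Y_Z)$, where $C_A$ depends only on $A$. The properties are symmetric in the sign, so the same argument applies to $-R$. By (2), this covers $\alpha>1/2$ as well.

**Step 1: the Huber term.** Let $q=\bar J-r$, $z=q(1/2)$ and $\delta(u)=\frac12(q(u/2)-q(1-u/2))$. The function $\delta$ is nonnegative and nonincreasing, and $|Z-z|\le2\delta(U)$. The difference $Z-S\delta(U)$ is a centered function of $U$ alone.

Choose $b>0$ so that $\varphi_0=\min\{1,\delta/b\}$ has $\int_0^1\varphi_0^2=\varepsilon$. If this is impossible, the set $\{\delta>0\}$ has length at most $\varepsilon$, and we take $b=0$ and $\varphi_0=1_{\{\delta>0\}}$. Let $I=\int_0^1\delta\varphi_0$. For $b>0$ we have $\varepsilon b\le I$ and $b\,\mathrm{hub}(2\delta/b)\le2\delta\varphi_0$. For $b=0$ we have $H(z,0)=I$. In both cases $H(z,b)\le3I$.

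Put $\varphi=\varphi_0/\sqrt{2A}$ and $M=\lfloor\log_2(1/\alpha)\rfloor\ge L/2$. For each streak $i$ that meets the window, let $S^i$ be its sign and $\varphi_i$ the maximum of $\varphi(U_t)$ over its times in the window. Give these streaks independent uniform labels in $\{1,\dots,M\}$, and set
$$\zeta=\prod_{j=1}^M\Big(1+\sin\sum_{i\text{ with label }j}S^i\varphi_i\Big).$$
Let $\mathcal F$ be generated by $U$, the resets and the labels. Given $\mathcal F$, the factors are independent with mean 1. Since $0\le\zeta\le2^M\le1/\alpha$, the variable $\zeta$ is admissible, and
$$\mathbb E[\zeta Y_Z]=\sum_tw_t\,\mathbb E\big[\delta(U_t)\,\mathbb E[\zeta S_t\mid\mathcal F]\big].$$

If the streak containing $t$ misses the window, the inner expectation is 0. Otherwise, calling that streak $i$, it equals $\sin\varphi_i\prod_{i'}\cos\varphi_{i'}\ge0$, where $i'$ runs over the other streaks with the same label. For $t<n$ this is at least
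$$\tfrac12\varphi(U_t)\Big(1-\tfrac12\sum_{i'}\varphi_{i'}^2\Big).$$
Applying (P2) to the level sets of the nonincreasing function $\varphi^2$ gives
$$\mathbb E\Big[\sum_{i'}\varphi_{i'}^2\Bigm|X_t\Big]\le\frac A{\kappa M}\int_0^1\varphi^2\le\frac\ell{2M}\le1.$$
The window has total weight at least $1/4$. Hence $\mathbb E[\zeta Y_Z]\ge I/(16\sqrt{2A})$, and
$$H(z,b)\le48\sqrt{2A}\ \mathrm{ES}_\alpha(Y_Z). \tag{16}$$

**Step 2: the tail term.** Keep $z$ and $b$, and let $u_0=\alpha\kappa/A$. Let $B$ be the event that $S_t=+1$ and $U_t\le u_0$ at some time of the window. By (P2), $\mathbb P(B)\le\alpha$, and $\mathbb P(B\mid X_t)\le\alpha$ whenever $S_t=-1$. Since $Z_2$ vanishes when $S=+1$, we obtain $\mathbb E[1_BY_{Z_2}]\le\alpha\,d(Z_2)$.

The variable $1+(1_B-\mathbb P(B))/(2\alpha)$ is admissible. Hence $\mathbb E[1_BW]\le2\alpha\,\mathrm{ES}_\alpha(W)$ for every centered $W$. By (7), (14) and (16),
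$$\frac1\alpha\mathbb E[1_BY_{Z_1}]\le2\,\mathrm{ES}_\alpha(Y_Z)+2\,\mathrm{ES}_\alpha(-Y_{\bar Z_0})+d(Z_1)+d(Z_2)\le C_A\,\mathrm{ES}_\alpha(Y_Z). \tag{17}$$

To bound the left side from below, let $y(u)=(q(u)-z-b)_+$. This is the nonincreasing quantile function of $Z_1$, and $Z_1(+1,u)=y(u/2)\ge y(u)$. The times $t\le n-1-\lfloor n/2\rfloor$ have total weight at least $1/8$. Applying (P3) at these times,
$$\begin{aligned}\mathbb E[1_BY_{Z_1}]&\ge\frac1{16A}\int_0^{u_0e^{\ell/A}}y(u)\min\{1,u_0/u\}\,\mathrm du\\&=\frac{u_0}{16A}\Big(\mathrm{ES}_{u_0}(Z_1)+\int_0^{\ell/A}y(u_0e^k)\,\mathrm dk\Big)\\&\ge\frac{u_0}{16A^2}\Big(\mathrm{ES}_{u_0}(Z_1)+\int_0^{\ell}y(u_0e^k)\,\mathrm dk\Big),\end{aligned}$$
where the last step uses that $y$ is nonincreasing. On the other hand, $u_0\le\alpha\kappa$ and Fubini's theorem give
$$\frac{\mathcal T(Z_1)}\kappa\le\int_0^\ell\mathrm{ES}_{u_0e^k}(Z_1)\,\mathrm dk\le\int_0^{u_0e^\ell}\frac{y(u)\,\mathrm du}{\max\{u,u_0\}}=\mathrm{ES}_{u_0}(Z_1)+\int_0^\ell y(u_0e^k)\,\mathrm dk.$$
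Thus $\mathbb E[1_BY_{Z_1}]\ge\alpha\mathcal T(Z_1)/(16A^3)$. Together with (8), (16) and (17), this proves $\Delta^{\alpha,\kappa}(R)\le C_A\,\mathrm{ES}_\alpha(Y_Z)$.

**Step 3: the streak chain has the properties with $A=3$.** The uniform law is stationary. The chain is $\tau$-relaxing by Proposition 3.1(2), and (P1) holds by construction.

For (P2), consider the last time $j$ of a streak within the window. Either $j=n-1$, or $j\le n-2$ and a reset occurs at time $j+1$. The streak is counted exactly when $U_j\le v$, so $\mathbb EN_v=(\theta(n-1)+1)v$. Now condition on $X_t$, and count $j$ only if a reset separates it from $t$. On this event the later of the two states is determined by draws made after the earlier time. This gives three bounds.

- The index $j=n-1$ contributes at most $v$.
- Each $j$ with $t<j\le n-2$ contributes at most $\theta v$.
- Each $j\le n-2$ with $j<t$ contributes $v\,\mathbb P(\text{reset at }j+1\mid X_t)$.

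Given $X_t$ and the time of the last reset up to $t$, each earlier time carries a reset with probability $\theta$. The last reset itself adds at most $v$. The total is therefore at most $(\theta(n-1)+2)v\le3v/\kappa$.

For (P3), let $j\ge0$ be the least integer with $(1-\theta)^ju\le v$. Then $j\le\lfloor n/2\rfloor$, because $(1-\theta)^{\lfloor n/2\rfloor}\le e^{-1/(3\kappa)}$. The probability of no reset in $j$ steps is $(1-\theta)^j\ge\frac12\min\{1,v/u\}$. This proves part 2.

**Step 4: a reversible chain with $A=56$.** Let $a=6/\tau\le1/3$. A level $k\in\{0,1,\dots\}$ moves up with probability $a$, moves down with probability $2a$, and otherwise stays. At level 0 the down move is replaced by a reset, which redraws the sign. At every step, $U$ is drawn afresh and uniformly from $(2^{-k-1},2^{-k}]$. Level $k$ has stationary probability $2^{-k-1}$, so $(S,U)$ is uniform. The stationary process, including its resets, is reversible, and (P1) holds.

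For a function $f(S,k)$, let $f(S,-1)$ denote the average of $f(\pm1,0)$, and put $\nabla f(S,k)=f(S,k)-f(S,k-1)$. The Dirichlet form equals $2a\|\nabla f\|^2$. Telescoping and the triangle inequality give
$$\mathrm{sd}(f)\le\sum_{i\ge0}2^{-i/2}\|\nabla f\|\le\sqrt{12}\,\|\nabla f\|.$$
The fresh draws of $U$ only add the eigenvalue 0. The spectral gap is thus at least $a/6=1/\tau$, and Proposition 3.1(3) applies.

For (P2), let $k$ be the level whose interval contains $v$. Every counted streak starts the window at level at least $k$, or enters level $k$ from below during the window. For $k=0$, entering means starting with a reset. Hence $\mathbb EN_v\le2^{-k}(1+aT)\le14v/\kappa$. Immediately after a reset, the law of the state is at most twice the stationary law. By the strong Markov property, the streaks after that of $t$ therefore contribute at most $2\mathbb EN_v$ given $X_t$. By reversibility the same holds for the earlier streaks.

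For (P3), assume $u>v$. It suffices to climb to level $k+1$. This requires a rise of $i$ levels with $2^{-i}\ge v/(4u)$. In particular $i\le2+\log_2(u/v)$, so $i\kappa\le1/2$ when $\kappa\le1/8$.

Consider the walk on $\mathbb Z$ with the two move probabilities exchanged. With probability $1/2$ it never goes below its start, and it rises by $i$ in mean time $i/a$. By Markov's inequality it completes the rise within $\lfloor n/2\rfloor$ steps, without going below its start, with probability at least $1/2-i\kappa/2\ge1/4$. Each such path has exactly $2^{-i}$ times that probability under the original chain. This gives the bound $v/(16u)$ and proves part 3. ■

### A.5. Proof of Theorem 3.2 (Universal Worst Case)

Theorem 3.1 gives $D^\alpha(\bar G-\bar J)\le D^\alpha(C(\bar G^\star-\bar J))$ for every $\alpha$. For integrable variables with equal means, this is equivalent to the convex order (Shaked and Shanthikumar, 2007, Section 3.A).

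By (3), $\bar J-\eta(\bar G)=\sup_{m\in\mathcal K}\int D^\alpha(\bar G)\,m(\mathrm d\alpha)$. Inserting parts 1 and 2 of Theorem 3.1 gives the second claim. ■

### A.6. Proof of Proposition 3.2 (The Sticky Chain Is Not Extremal)

Take $\alpha\le e^{-1/\kappa}$, so that $\ell=1/\kappa$, and let $u_0=\alpha\kappa$. Define $g(u)=1/(1+\log_+(u/u_0))$ for $u\le u_0e^{1/\kappa}$, and $g(u)=0$ otherwise. Let $R=-g(U)$ with $U$ uniform, and let $p=\int_0^1g\le u_0e^{1/\kappa}$. Then
$$\Delta^{\alpha,\kappa}(R)\ge\kappa\int_0^{1/\kappa}\Big(\frac1{1+k}-p\Big)\mathrm dk=\kappa\log(1+1/\kappa)-p.$$

Realize the sticky chain on the variable $U$. Let $N_t$ be the length of the holding interval that contains $t$. It is independent of $U_t$. Bounding its parts before and after $t$ separately gives $\mathbb P(N_t>x)\le3e^{-x/(2\tau)}$.

We have $Y_g\le hN_tg(U_t)+Y'$, where the contribution $Y'$ of the other intervals is independent of $U_t$ and has mean at most $p$. When $g(u)>0$, it follows that
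$$\mathbb P(Y_g>8\kappa\mid U_t=u)\le3e^{-2/g(u)}+\frac p{4\kappa}\le\min\{1,u_0/u\}^2+\frac p{4\kappa}.$$
Multiplying by $w_tg(u)$, integrating over $u$ and summing over $t$ gives $\mathbb E[Y_g1_{\{Y_g>8\kappa\}}]\le2u_0+p^2/(4\kappa)$. Therefore
$$D^\alpha(\bar G)\le\mathrm{ES}_\alpha(Y_g)\le10\kappa+\frac{p^2}{4\kappa\alpha}.$$
Both $p$ and $p^2/\alpha$ tend to 0 with $\alpha$, so any sufficiently small $\alpha$ works. ■

### A.7. Proof of Theorem 4.1 (Drawdown Bound)

Let $f,b,\sigma$ be as in Lemma A.1, and let $Y_f^*=\sup_k|\sum_{t<k}w_tf(X_t)|$. We claim that
$$\mathrm{ES}_\alpha(Y_f^*)\le C(\varepsilon b+\sigma^2/b). \tag{18}$$
By (7), $\mathrm{DD}\le2Y^*_{\bar Z_0}+Y_{Z_1}+d(Z_2)$, so (15) and (18) imply the theorem.

In the proof of Lemma A.1, take $s=1/(10\tau b)$, $\Lambda=\Lambda_0+h/20\le sb$ and $g=h$. Put $x=\Lambda_0/h=\sigma^2/(20\kappa b^2)$. By (12), $d(\psi)\le20$.

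Let $F=\psi-d(\psi)$ and $F'=(I-\gamma P)F=v\psi+h-h\,d(\psi)$. By (11), $\|F\|\le C\tau s\sigma$. Since $\|v\|\le2(s\sigma+\Lambda)$ and $|v|\le1/(4\tau)$, we also have $\|F'\|\le C(s\sigma+h)$. Thus $V=2|FF'|$ satisfies $d(V)/h\le C(1+x)$.

By Jensen's inequality,
$$\gamma P(F^2)\ge(\gamma PF)^2=(F-F')^2\ge F^2-V.$$
Iterating gives $F^2\le Q_V$ almost everywhere, because $\gamma^jdP^j(F^2)=\sum_{t\ge j}w_t\,\mu P^t(F^2)\to0$. The process $\gamma^tQ_V(X_t)$ is a nonnegative supermartingale with initial mean $d(V)/h$. Its maximal inequality gives
$$\mathbb P\Big(\sup_t\gamma^{t/2}|F(X_t)|>y\Big)\le\frac{C(1+x)}{y^2},\qquad\text{hence}\qquad\mathbb E\sup_t\gamma^{t/2}\psi(X_t)\le Ce^x.$$

Jensen's inequality in (13) gives $sQ_f\le\log\psi+\Lambda/h$. Moreover $\gamma^t\log\psi\le\log_+(\gamma^{t/2}\psi)+1$. Applying these estimates to $f$ and to $-f$,
$$\mathbb E\exp\Big(s\sup_t\gamma^t|Q_f(X_t)|\Big)\le Ce^{2x}.$$

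The martingale $M_k=\sum_{t<k}\gamma^tf(X_t)+\gamma^kQ_f(X_k)$ has terminal value $Y_f/h$. Doob's $L^2$ inequality for $e^{\pm sM_k/2}$ and (9) give $\mathbb E\exp(s\sup_k|M_k|)\le8e^x$. By the Cauchy–Schwarz inequality, $\mathbb E\exp(sY_f^*/(2h))\le Ce^{2x}$. Since $L\ge\log2$,
$$\mathrm{ES}_\alpha(Y_f^*)\le20\kappa b\,(L+\log C+2x)\le C(\kappa Lb+\sigma^2/b).$$
Together with $Y_f^*\le b$, this proves (18). ■

### A.8. Proof of Corollary 4.1 (MAD and Moments)

The premium $D^{1/2}(\bar G)$ is the mean absolute deviation about a median. Hence $D^{1/2}(\bar G)\le\mathbb E|\bar G-\bar J|\le2D^{1/2}(\bar G)$. At $\alpha=1/2$ we have $\ell=\log2$ and $\mathcal T(Z_1)\le2d(Z_1)$. By (8), $\mathcal T(Z)\le6H(z,b)$ for all $z,b$. Therefore
$$(\log2)H^\kappa(R)\le\Delta^{1/2,\kappa}(R)\le7H^\kappa(R),$$
and Theorem 3.1 gives the first claim.

For the second, $\|(Y_Z)_+\|_p^p\le2\int_0^{1/2}\mathrm{ES}_\alpha(Y_Z)^p\,\mathrm d\alpha$, so it suffices to bound the two terms of (5) in $L^p(\mathrm d\alpha)$. The first is at most $\sqrt{\kappa\log(1/\alpha)}\,\mathrm{sd}(R)$, whose norm is at most $\sqrt{p\kappa}\,\mathrm{sd}(R)$.

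By Hardy's inequality, $u\mapsto\mathrm{ES}_u(Z_+)$ has norm at most $2\|Z_+\|_p$ in $L^p(0,1)$. By Minkowski's inequality and a change of variables, the second term has norm at most
$$2\kappa\|Z_+\|_p\int_0^\infty(\kappa e^k)^{-1/p}\,\mathrm dk=2p\,\kappa^{1-1/p}\|Z_+\|_p.\qquad■$$

### A.9. Proof of Corollary 4.2 (Ergodic Averages)

Let $Y^{(k)}=\sum_tw_tf(X_{k+t})$. By stationarity it has the law of $Y_f$. Since $hf(X_k)=Y^{(k)}-\gamma Y^{(k+1)}$,
$$\frac1T\sum_{t<T}f(X_t)=Y^{(0)}+h\sum_{k=1}^{T-1}Y^{(k)}-\gamma Y^{(T)}.$$
The absolute values of the coefficients sum to at most 3. By convexity of the exponential, the average satisfies (9) with $\beta=90$.

Apart from (9), Sections A.3–A.5 and A.8 use only that the weights are nonnegative, sum to 1, give $\mathbb EY_f=d(f)$, and are at least $1/(4T)$ in the window. Uniform weights on $\{0,\dots,T-1\}$ have these properties. ■

### A.10. Proof of Theorem 5.1 (Coherent Decomposable Objective)

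Let $\xi=(z,b,\rho)$, where $b>0$ and $\rho:[0,\ell]\to\mathbb R$ is bounded and measurable. Define
$$u_\xi(r)=r-40\Big[\frac{\varepsilon b}2+b\,\mathrm{hub}\Big(\frac{r-z}b\Big)\Big]-40\kappa\int_0^\ell\Big[r-\rho(k)+\frac{(\rho(k)-r)_+}{\alpha\kappa e^k}\Big]\mathrm dk.$$
The optimal thresholds $\rho(k)$ are quantiles, so $\Gamma_0(W)=\sup_\xi\mathbb Eu_\xi(W)$. The function $u_\xi(r)$ is jointly concave in $(r,\xi)$. Hence $\Gamma_0$ is concave and does not decrease under conditional expectations. It is also translation equivariant and positively homogeneous.

The hull $\Gamma$ is monotone, and it inherits concavity, translation equivariance and positive homogeneity. It is finite because $\Gamma_0(W)\le\Gamma(W)\le\mathbb EW$. Replacing $W'$ by $\mathbb E[W'\mid W]$ shows that
$$\Gamma(W)=\sup_{\xi,g}\mathbb E\,u_\xi(g(W)),$$
where $g$ runs over locally bounded measurable functions with $g(r)\le r$. This gives law invariance and the family $\mathcal U$.

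Finally, monotonicity of the CVaR and Theorem 3.1, applied to the reward $g(R)$, give
$$\mathrm{CVaR}^\alpha(\bar G)\ge\mathrm{CVaR}^\alpha(Y_{g(R)})\ge\Gamma_0(g(R)).$$
Taking the supremum over $g$ completes the proof. ■
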